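\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Convergence of Iterated Prevalence Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prevalence of a disease can be estimated by counting the test results that fall in a chosen domain. The domain of least variance, however, depends on the prevalence itself. Patrone and Kearsley suggested alternating between estimating the prevalence and updating the domain, and they expected this iteration not to converge. Here we ask when it converges on a fixed sample of size $M$. The answer is a zero-one law governed by one number $\kappa$, which measures the flatness of the variance at its minimum. If $\kappa<1$, the probability of convergence tends to one. If $\kappa>1$, then for a generic starting domain and with probability tending to one, the iterates approach neither a point nor a cycle, and they oscillate with an amplitude of exact order $1/M$. We resolve the transition between these regimes, show that both occur in standard models, and give a monotone variant that always terminates.
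\end{abstract}

\maketitle

\section{Introduction}

Prevalence, the share of a population that has a given condition, must usually be inferred from an imperfect test. Let $P(r)$ and $N(r)$ be known and distinct probability density functions (PDFs) of a measurement $r\in\Omega\subset\mathbb R^d$ for positive and negative individuals. At prevalence $p$, a measurement has PDF $Q^p=pP+(1-p)N$. Write $P_D$, $N_D$, and $Q^p_D$ for the measures of a set $D$, and put $J_D=P_D-N_D$. Suppose that $M$ independent samples are drawn at the true prevalence $q\in(0,1)$, and that a fraction $\tilde Q_D$ of them falls in $D$. If $J_D>0$, then
\begin{align}
\tilde q(D)=\frac{\tilde Q_D-N_D}{J_D}
\end{align}
is an unbiased estimate of $q$ \cite{RG,PK21}. Its variance is $\sigma^2(q,D)/M$, where
\begin{align}
\sigma^2(p,D)=\frac{Q^p_D(1-Q^p_D)}{J_D^2}.
\end{align}

Patrone and Kearsley \cite{PK22} used a bathtub principle to find the domain $D(p)$ that minimizes $\sigma^2(p,\cdot)$. They reduced this task to minimizing a function $\sigma_+^2(\hat Q)$ of the single variable $\hat Q=Q^p_D$; see Ref.\ \cite{Tasche} for a related threshold search. Since $q$ is unknown, they suggested starting from a trial domain $D^0$ and iterating,
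\begin{align}
q_1=[\tilde q(D^0)]_I,\qquad q_{n+1}=T(q_n),\qquad T(p)=[\tilde q(D(p))]_I. \label{eq:iter}
\end{align}
Here every step uses the same samples, and $J_{D^0}>0$. To keep the iterates admissible, we have fixed a compact interval $I\subset(0,1)$ with $q$ in its interior, and $[\cdot]_I$ denotes the nearest point of $I$. Reference \cite{PK22} anticipates that such a procedure fails to converge.

The theory of iterated estimators suggests the opposite. With infinite data $T$ is the constant $q$, which is the strongest possible contraction. Under smoothness or contraction hypotheses, iterated estimators do converge with probability tending to one \cite{DS,JLW,HL}. These results do not apply here because $T$ is discontinuous. Iterations involving indicator functions are treated in Refs.\ \cite{JN,Jiao}, but only up to errors that are small compared with $M^{-1/2}$. That precision cannot decide whether a sequence converges.

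To our knowledge, the question of {\it which tests make Eq.\ \eqref{eq:iter} converge} has not been considered. We show that it is decided by
\begin{align}
\kappa=\frac{\sigma_+^2(m)}{2m^2(1-m)^2\,(\sigma_+^2)''(m)}, \label{eq:kappa}
\end{align}
where $m$ minimizes $\sigma_+^2$. The graph of $T$ is a sawtooth. Near $q$ it falls with slope close to $-\kappa$, and it jumps upward whenever the domain gains a sample. These effects cancel on average, but the iterates end up on the scale of single teeth, where they do not cancel. Our main result, Theorem \ref{thm}, is that the iteration converges when $\kappa<1$ and wanders aperiodically when $\kappa>1$.

\section{Nesting Principle}

Order the points of $\Omega$ by decreasing $P/N$, and break ties by the first coordinate of $r$. Let $U(r)$ be the $Q^q$-measure of the points that precede $r$. This order has no atoms, so $U$ is uniformly distributed under $Q^q$. The {\it bathtub sets} are $D_u=\{U\le u\}$ for $0<u<1$. Changing $q$ only relabels them.

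At prevalence $p$, the function $\sigma_+^2(\hat Q)$ is the value of $\sigma^2(p,\cdot)$ on the bathtub set of $Q^p$-measure $\hat Q$. We use the following facts from Lemmas 1--3 of Ref.\ \cite{PK22}. Bathtub sets have $J_D>0$. The function $\sigma_+^2$ is continuous on $(0,1)$ and diverges at both ends. Its minimum is the minimum of $\sigma^2(p,D)$ over all sets $D$.

Let $D(p)$ be the smallest minimizing bathtub set, and define
\begin{align}
J(p)=J_{D(p)},\quad \tilde Q(p)=\tilde Q_{D(p)},\quad \Psi(x,y)=Q^y_{D(x)},\quad m(p)=\Psi(p,p).
\end{align}
Unless it is clipped, $T(x)$ is the solution $y$ of $\Psi(x,y)=\tilde Q(x)$. We write $\Psi_1$ and $\Psi_2$ for the partial derivatives of $\Psi$. In particular, $\Psi_2(x,y)=J(x)>0$.

The dependence on $p$ is simplest in the coordinates $a=N_D/J_D$ and $b=(1-P_D)/J_D$, for which
\begin{align}
\frac1{J_D}=1+a+b,\qquad Q^p_D=\frac{p+a}{1+a+b},\qquad \sigma^2(p,D)=(p+a)(1-p+b). \label{eq:ab}
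\end{align}
A standard comparative statics argument \cite{Topkis} now orders the optimal domains.

\begin{lemma}\label{lem:nest}
If $x<y$, then $D(x)\subset D(y)$, and the same holds for any other choice of minimizing bathtub sets. Hence $\tilde Q$ is nondecreasing and $m$ is strictly increasing.
\end{lemma}

{\bf Proof:} As the bathtub set grows, the point $(N_D,P_D)$ traces a concave curve from $(0,0)$ to $(1,1)$, the receiver operating characteristic (ROC). Thus $N_D/P_D=a/(1+a)$ is nondecreasing and $(1-P_D)/(1-N_D)=b/(1+b)$ is nonincreasing. Since $(a,b)$ determines $Q^p_D$, the difference $e=a-b$ is strictly increasing. By Eq.\ \eqref{eq:ab}, $\sigma^2(p,D)=p(1-p)+a(1+b)-pe$. Add the inequalities $\sigma^2(x,D(x))\le\sigma^2(x,D(y))$ and $\sigma^2(y,D(y))\le\sigma^2(y,D(x))$. The result is $(y-x)(e_{D(y)}-e_{D(x)})\ge0$. \qed

\medskip

We next find the rate at which $D(p)$ grows. Call $p$ {\it regular} if the corresponding $\sigma_+^2$ has a unique minimizer, is $C^2$ near it, and has a positive second derivative there. Let $R$ be the set of regular prevalences, and define $\kappa(p)$ on $R$ by Eq.\ \eqref{eq:kappa}.

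\begin{lemma}\label{lem:kappa}
The set $R$ is open. On $R$, the domain $D(p)$ grows strictly, its measures $P_{D(p)}$ and $N_{D(p)}$ are $C^1$, and
\begin{align}
\frac{\Psi_1(p,p)}{\Psi_2(p,p)}=\kappa,\qquad m'=(1+\kappa)J,\qquad \kappa=2(1-m)a'=-2mb', \label{eq:ident}
\end{align}
where $a$ and $b$ are evaluated on $D(p)$.
\end{lemma}

{\bf Proof:} Let $q\in R$. Put $j(u)=J_{D_u}$, $v=u(1-u)$, $h=v/j^2$, and $g=(1-2u)/j$. Then $h$ is $\sigma_+^2$ at prevalence $q$, so $j$ and $g$ are $C^2$ near $m(q)$. Moreover,
\begin{align}
\sigma^2(p,D_u)=h(u)+(p-q)g(u)-(p-q)^2. \label{eq:pert}
\end{align}
By Eq.\ \eqref{eq:ab}, $\sigma^2(p,D)/\sigma^2(q,D)\to1$ uniformly in $D$ as $p\to q$. Hence all minimizers of Eq.\ \eqref{eq:pert} tend to $m(q)$. Apply the implicit function theorem to $h'+(p-q)g'=0$. For $p$ near $q$, the minimizer $u(p)=\Psi(p,q)$ is unique, nondegenerate, and $C^1$. The change of variable $\hat Q=u+(p-q)j(u)$ is a local $C^2$ diffeomorphism, so such $p$ are regular.

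At $u=m(q)$, the condition $h'=0$ reads $j'/j=(1-2u)/(2v)$. This gives $g'=-1/(2vj)$, and therefore
\begin{align*}
\Psi_1(q,q)=u'(q)=-\frac{g'}{h''}=\frac1{2vjh''}=\kappa(q)J(q)>0.
\end{align*}
Since $q\in R$ was arbitrary, strict growth and the first two identities follow. Next, $(p+a(x))(1-p+b(x))$ is stationary at $x=p$, which means $(1-m)a'+mb'=0$. Differentiating Eq.\ \eqref{eq:ab} gives $\Psi_1(p,p)=J\,[(1-m)a'-mb']$. These two relations yield the last identity. \qed

\medskip

{\bf Remark:} If $\sigma_+^2$ is $C^2$ on $(0,1)$, then almost every prevalence is regular. Indeed, the monotone function $p\mapsto Q^{1/2}_{D(p)}$ is differentiable almost everywhere. Let $q$ be a point of differentiability. The minimizer at $q$ is unique by Lemma \ref{lem:nest}. Differentiating $h'(u(p))+(p-q)g'(u(p))=0$ at $p=q$ gives $h''u'=-g'\ne0$, so $h''>0$.

\section{Iteration on a Fixed Sample}

The results of this section hold for arbitrary data. Coppel \cite{Coppel} proved that all orbits of a continuous map of a compact interval converge if the map has no 2-cycle. Our map has jumps, but by Lemma \ref{lem:nest} they are all upward on $R$. This allows us to adapt his idea.

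\begin{lemma}\label{lem:conv}
Let $K\subset R\cap I$ be a compact interval such that
\begin{align}
\Psi(x,y)>\Psi(y,x)\quad\text{for all } x<y \text{ in } K. \label{eq:no2}
\end{align}
If the $q_n$ eventually remain in $K$, then they converge. Inequality \eqref{eq:no2} holds whenever $\Psi_1<\Psi_2$ on $K^2$.
\end{lemma}

{\bf Proof:} The last statement follows by differentiating $s\mapsto\Psi(y-s,x+s)$. For $x<y$ in $K$, we have
\begin{align}
T(x)\ge y\ \Rightarrow\ \tilde Q(x)\ge\Psi(x,y),\qquad T(y)\le x\ \Rightarrow\ \tilde Q(y)\le\Psi(y,x). \label{eq:cross}
\end{align}
Since $\tilde Q(x)\le\tilde Q(y)$, the two premises cannot both hold.

We may assume that all $q_n$ lie in $K$ and that $q_{n+1}\ne q_n$ for every $n$. We claim that for $k>n$, the point $q_k$ lies strictly on the same side of $q_n$ as $q_{n+1}$. Otherwise, take a counterexample $(n,k)$ with $k-n$ minimal. By symmetry, suppose that $q_k\le q_n<q_{n+1}$. Minimality gives $q_{k-1}>q_n$. Since $T(q_{k-1})\le q_n$, the previous paragraph gives $q_{n+1}=T(q_n)<q_{k-1}$. Thus $k-1>n+1$ and $q_k<q_{n+1}<q_{k-1}$. One of the pairs $(n+1,k-1)$ and $(n+1,k)$ is then a shorter counterexample, which proves the claim.

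It follows that the iterates followed by an increase form an increasing sequence. Those followed by a decrease form a decreasing sequence, which lies above the first. If either sequence is finite, the orbit is eventually monotone. Otherwise, call their limits $\ell\le L$. The orbit changes direction infinitely often. Hence there are iterates $x_i\uparrow\ell$ with $T(x_i)\ge L$, and iterates $y_i\downarrow L$ with $T(y_i)\le\ell$. If $\ell<L$, then Eq.\ \eqref{eq:cross} gives
\begin{align*}
\Psi(x_i,L)\le\tilde Q(x_i)\le\tilde Q(y_i)\le\Psi(y_i,\ell).
\end{align*}
In the limit this contradicts Eq.\ \eqref{eq:no2}. Thus $\ell=L$. \qed

\medskip

Now consider the opposite case. Call a compact interval $K\subset R$ {\it expanding} if $\lambda=\min_{K^2}\Psi_1/\Psi_2>1$. For points of such a $K$, the mean value theorem gives
\begin{align}
\Psi(x,y)=\Psi(x',y')\ \Rightarrow\ |y-y'|\ge\lambda|x-x'|. \label{eq:expand}
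\end{align}
An orbit could still land exactly on a repelling cycle. Because counts are integers, we can exclude this accident without reference to the data.

Let $Z_0$ consist of all points of all cycles $x_1,\dots,x_s,x_{s+1}=x_1$, with $s\ge1$, that lie in some expanding interval and have every $\Psi(x_i,x_{i+1})$ rational. By Eq.\ \eqref{eq:expand}, an expanding interval contains at most one cycle with a given list of these values. Every expanding interval lies in one with rational endpoints, so $Z_0$ is countable. Define
\begin{align*}
Z_{i+1}=\{x\in R:\Psi(x,y)\text{ is rational for some }y\in Z_i\},\qquad Z=\textstyle\bigcup_i Z_i.
\end{align*}
By Lemmas \ref{lem:nest} and \ref{lem:kappa}, $\Psi(\cdot,y)$ is injective on $R$, so $Z$ is countable. It depends only on $P$ and $N$.

Call $D^0$ {\it generic} if $Q^y_{D^0}$ is irrational for every $y\in Z$. All but countably many bathtub sets are generic. An arbitrary set is generic unless $(N_{D^0},P_{D^0})$ lies on one of countably many lines.

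\begin{lemma}\label{lem:div}
Assume that: (i) $D^0$ is generic; (ii) every $q_n$ is regular and interior to $I$; and (iii) the $q_n$ eventually remain in an expanding interval $K$. Then the $q_n$ approach neither a point nor a cycle, and
\begin{align}
\limsup_{n\to\infty}|q_{n+1}-q_n|\ge\frac1{M\max_{K^2}(\Psi_1+\Psi_2)}. \label{eq:lower}
\end{align}
\end{lemma}

{\bf Proof:} No iterate is clipped, so $c_n=\Psi(q_n,q_{n+1})=\tilde Q(q_n)$ is a multiple of $1/M$. Suppose that $c_n$ is eventually periodic with period $s$. By Eq.\ \eqref{eq:expand}, $|q_{n+s+1}-q_{n+1}|\ge\lambda|q_{n+s}-q_n|$ for all large $n$. Boundedness then forces $q_{n+s}=q_n$ for large $n$. Hence $q_n\in Z_0$, and so $q_1\in Z$. But $Q^{q_1}_{D^0}=\tilde Q_{D^0}$ is rational, contrary to (i). Thus $c_n$ is not eventually periodic.

If $q_n$ converged along each residue class modulo some $s\ge1$, then so would $c_n$. Being discrete, $c_n$ would be eventually periodic. This proves the first assertion. Finally, $|c_{n+1}-c_n|\ge1/M$ infinitely often. For such $n$, once the orbit is in $K$,
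\begin{align*}
1/M\le\Psi_1\,|q_{n+1}-q_n|+\Psi_2\,|q_{n+2}-q_{n+1}|,
\end{align*}
with the derivatives evaluated at a point of $K^2$. This gives Eq.\ \eqref{eq:lower}. \qed

\medskip

The instability arises because $T$ fits the count to the old domain. This motivates fitting it to the new one, that is, choosing the prevalence whose optimal $\hat Q$ equals the observed fraction. Define
\begin{align}
S(p)=\sup\{x\in I: m(x)\le\tilde Q(p)\}, \label{eq:S}
\end{align}
with $S(p)=\min I$ if this set is empty.

\begin{lemma}\label{lem:S}
Every orbit of $S$ is monotone and reaches a fixed point of $S$ within $M+1$ steps. Let $K\subset R$ be a compact interval interior to $I$ with $T(K)\subset K$. Then $S(K)\subset K$, and $S$ and $T$ have the same fixed points in $K$, namely the solutions of $\tilde Q(z)=m(z)$.
\end{lemma}

{\bf Proof:} The map $S$ is nondecreasing and takes at most $M+1$ values, which proves the first assertion. Write $K=[x,y]$. Since $T(x)\ge x$ and $T(y)\le y$, every $p\in K$ satisfies
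\begin{align*}
m(x)\le\tilde Q(x)\le\tilde Q(p)\le\tilde Q(y)\le m(y).
\end{align*}
The function $m$ is strictly increasing, and it is continuous on $K$. Hence $S(p)$ lies in $K$ and solves $m(S(p))=\tilde Q(p)$. Likewise $\Psi(p,T(p))=\tilde Q(p)$, and the claim about fixed points follows. \qed

\section{Zero-One Law}

We now let the data be random and locate the orbit. The key estimate is that each step reduces the distance to a fixed point, measured in units of $1/M$, to a fractional power of itself.

\begin{lemma}\label{lem:loc}
Let $q\in R$ and $\eta>0$. There are constants $A,B\ge1$ such that, for all large $M$, the following hold with probability at least $1-\eta$. The interval $K_M=[q-AM^{-1/2},\,q+AM^{-1/2}]$ contains $q_1$ and $T(I)$. The map $T$ has a fixed point, and every fixed point $z$ satisfies
\begin{align}
1+M|T(p)-z|\le B\,(1+M|p-z|)^{2/3}\quad\text{for all } p\in K_M. \label{eq:loc}
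\end{align}
\end{lemma}

{\bf Proof:} Let $W(u)=\tilde Q_{D_u}-u$, which is a centered uniform empirical distribution function. With $u(p)=\Psi(p,q)$,
\begin{align}
\tilde q(D(p))=q+W(u(p))/J(p). \label{eq:W}
\end{align}
By Lemma \ref{lem:nest}, $u(I)$ lies in a compact subset of $(0,1)$, so $J$ is bounded away from zero on $I$. Both $\sqrt M\sup|W|$ and $\sqrt M(q_1-q)$ are bounded in probability \cite{vdV}. We can therefore choose $A$ so that $K_M$ contains $q_1$ and $T(I)$ with probability at least $1-\eta/2$. For large $M$, the interval $K_M$ lies in $R$ and in the interior of $I$. Lemma \ref{lem:S} then supplies a fixed point. Below, $C$ and the implied constants may depend on $A$ but not on $M$, $k$, or $L$.

The possible fixed points are deterministic. They are the points $z_k\in K_M$ with $m(z_k)=k/M$ for an integer $k$, and there are $O(\sqrt M)$ of them. The point $z_k$ is fixed if and only if exactly $k$ samples fall in $D(z_k)$. Call this event $E_k$, and put $u_k=u(z_k)$. Since $u_k$ is bounded away from $0$ and $1$, the binomial probability $\PP(E_k)$ is $O(M^{-1/2})$. Hence
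\begin{align}
\sum_k\PP(E_k)\le C. \label{eq:sum}
\end{align}

Condition on $E_k$. The $M-k$ values of $U$ above $u_k$ are then independent and uniform on $(u_k,1)$. Let $X(t)$ be the number of them in $(u_k,u_k+t/M]$, so that
\begin{align*}
M\,[W(u_k+t/M)-W(u_k)]=X(t)-t.
\end{align*}
The mean of $X(t)$ is $\nu t$, where $\nu=(1-k/M)/(1-u_k)$. Because $k/M-u_k=(z_k-q)J(z_k)$, we have $\nu=1+O(M^{-1/2})$. We only need $t=O(\sqrt M)$, and for such $t$ we have $|\nu t-t|\le C$.

The process $(X(t)-\nu t)/(1-\theta)$, where $\theta=t/[M(1-u_k)]$, is a martingale with variance $\nu t/(1-\theta)$. For $L\ge1$ and $1\le2^i=O(\sqrt M)$, Kolmogorov's maximal inequality therefore gives
\begin{align*}
\PP\Big(\sup_{t\le2^i}|X(t)-\nu t|>L\,2^{2i/3}\ \Big|\ E_k\Big)\le CL^{-2}\,2^{-i/3}.
\end{align*}
The same argument applies below $u_k$. Sum over $i$, and then over $k$ using Eq.\ \eqref{eq:sum}. Outside an event of probability $CL^{-2}$, every fixed point $z\in K_M$ satisfies
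\begin{align*}
M\,|W(u(p))-W(u(z))|\le CL\,(1+M|p-z|)^{2/3}\quad\text{for all }p\in K_M.
\end{align*}
Here we also used that $u(p)$ is Lipschitz near $q$. Choose $L$ with $CL^{-2}\le\eta/2$. By Eq.\ \eqref{eq:W},
\begin{align*}
T(p)-z=\frac{W(u(p))-W(u(z))}{J(p)}+(z-q)\,\frac{J(z)-J(p)}{J(p)}.
\end{align*}
The last term is $O(1/M)$, and Eq.\ \eqref{eq:loc} follows. \qed

\medskip

We can now state the main result. Let $q^\star=\tilde q(D(q))$ be the minimum-variance estimate of Ref.\ \cite{PK22}, which cannot be computed without knowing $q$. Let $\sigma_\star^2=\sigma^2(q,D(q))$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm}
Let $q$ be regular, fix the trial domain $D^0$, and let $M\to\infty$.
\begin{enumerate}
\item[(i)] If $\kappa(q)<1$, the probability that $q_n$ converges tends to one.

\item[(ii)] Suppose that $\kappa(q)>1$ and $D^0$ is generic, and let $\epsilon>0$. With probability tending to one, $q_n$ approaches neither a point nor a cycle, and
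\begin{align*}
\limsup_{n\to\infty}|q_{n+1}-q_n|\ge\frac{1-\epsilon}{M\,[1+\kappa(q)]\,J(q)}.
\end{align*}

\item[(iii)] Suppose that $\kappa(q)=1$, $\sigma_+^2$ is $C^3$ near its minimizer, $\kappa'(q)\ne0$, and $D^0$ is generic. If the samples are drawn at prevalence $q+\tau\sigma_\star/\sqrt M$ for a fixed real $\tau$, then
\begin{align*}
\PP(q_n\text{ converges})\to\Phi\big(-\tau\,{\rm sgn}\,\kappa'(q)\big).
\end{align*}

\item[(iv)] For every value of $\kappa(q)$,
\begin{align*}
\sup_{n\ge2}|q_n-q^\star|=O_\PP(M^{-2/3}),\qquad \sup_{n,k\ge3\ln\ln M}|q_n-q_k|=O_\PP(M^{-1}).
\end{align*}
With probability tending to one, the orbit of $q_1$ under $S$ stops at a fixed point $z$ of $T$. Moreover, $z-q^\star=O_\PP(M^{-2/3})$.
\end{enumerate}
\end{theorem}

{\bf Proof:} Fix $\eta>0$ and work on the event of Lemma \ref{lem:loc}. All iterates then lie in $K_M$. By Lemma \ref{lem:kappa}, $\Psi_1/\Psi_2\to\kappa(q)$ and $\Psi_1+\Psi_2\to[1+\kappa(q)]J(q)$ uniformly on $K_M^2$. Since $\eta$ is arbitrary, Lemma \ref{lem:conv} proves (i) and Lemma \ref{lem:div} proves (ii).

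We next prove (iv). Let $z$ be any fixed point of $T$, and put $x_n=1+M|q_n-z|$. Iterating Eq.\ \eqref{eq:loc} gives
\begin{align*}
x_n\le B^3x_1^{(2/3)^{n-1}},\qquad x_1=O(\sqrt M).
\end{align*}
Hence $|q_n-z|=O(M^{-2/3})$ uniformly in $n\ge2$. Taking $p=q$ in Eq.\ \eqref{eq:loc} gives $|q^\star-z|=O(M^{-2/3})$. If $n\ge3\ln\ln M$, then $(2/3)^{n-1}\ln M\le3/2$, because $3\ln(3/2)>1$. For such $n$ and large $M$ we obtain $x_n\le5B^3$. Together with Lemma \ref{lem:S}, this proves (iv).

For (iii), first let $\tau=0$. The implicit function theorem in Lemma \ref{lem:kappa} now shows that $\Psi$ is $C^2$ near $(q,q)$. The orbit eventually remains in $K=[z-5B^3/M,\,z+5B^3/M]$. Uniformly on $K^2$,
\begin{align*}
\Psi_1/\Psi_2=\kappa(z)+O(1/M)=1+\kappa'(q)(q^\star-q)+o(M^{-1/2}).
\end{align*}
The variable $\sqrt M(q^\star-q)/\sigma_\star$ is asymptotically standard normal, so it is unlikely to be close to zero. By Lemmas \ref{lem:conv} and \ref{lem:div}, outside an event of vanishing probability,
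\begin{align}
q_n\text{ converges}\iff\kappa'(q)(q^\star-q)<0. \label{eq:iff}
\end{align}

For general $\tau$ we use contiguity \cite{vdV}. The function $(P-N)/Q^q$ is bounded and has mean zero under $Q^q$. The likelihood ratio of the $M$ shifted samples therefore has second moment $[1+O(1/M)]^M=O(1)$. By the Cauchy--Schwarz inequality, the event on which Eq.\ \eqref{eq:iff} fails still has vanishing probability. At the shifted prevalence, $\sqrt M(q^\star-q)/\sigma_\star$ is asymptotically normal with mean $\tau$ and unit variance. This proves (iii). \qed

\medskip

{\bf Remark:} By Eq.\ \eqref{eq:kappa}, $1/(2\kappa)$ is the second derivative of $\ln\sigma_+^2$ with respect to $\ln[\hat Q/(1-\hat Q)]$ at the minimum. The iteration thus fails when the minimum is flat, which is when the choice of domain matters least.

\medskip

Finally, we bound the set of prevalences at which a given test can fail. Let $Y=\max_DJ_D$ be Youden's index, the largest attainable value of sensitivity plus specificity minus one.

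\begin{lemma}\label{lem:youden}
Every test satisfies $\int_R\kappa(p)\,dp\le2(1-Y)/Y$. In particular, the regular prevalences with $\kappa\ge1$ have Lebesgue measure at most $2(1-Y)/Y$.
\end{lemma}

{\bf Proof:} The maximum $Y$ is attained on the bathtub set $D^Y=\{P>N\}$. Let $(a_Y,b_Y)$ be its coordinates, so that $a_Y+b_Y=(1-Y)/Y$. By Lemma \ref{lem:nest}, there is a $p_0\in[0,1]$ such that $D(p)\subset D^Y$ for $p<p_0$ and $D(p)\supset D^Y$ for $p>p_0$. On $(0,p_0)$, the function $a(p)$ is nondecreasing with values in $[0,a_Y]$. On $(p_0,1)$, the function $b(p)$ is nonincreasing with values in $[0,b_Y]$. Equation \eqref{eq:ident} gives $\kappa\le2a'$ and $\kappa\le-2b'$. Integrate the first bound over $R\cap(0,p_0)$ and the second over $R\cap(p_0,1)$. \qed

\medskip

{\bf Remark:} If some domain has 99\,\% sensitivity and specificity, then the regular prevalences with $\kappa\ge1$ fill less than 4.1\,\% of the unit interval.

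\section{Examples and Discussion}

\subsection{Examples Applied to Model Assays}

Suppose first that the bathtub sets trace the branch $a,b>c$ of the hyperbola $(a-c)(b-c)=\gamma^2$, where $c\ge0$ and $\gamma>0$. By Eq.\ \eqref{eq:ab}, $\sigma^2(p,D)$ differs by a constant from $(1-p+c)(a-c)+(p+c)\gamma^2/(a-c)$. Hence every $p$ is regular. The minimum occurs at $a-c=k(p+c)$ and $b-c=k(1-p+c)$, where $k=\gamma/\sqrt{(p+c)(1-p+c)}$. There $m=(p+c)/(1+2c)$ and $1/J=(1+2c)(1+k)$. The identity $m'=(1+\kappa)J$ now gives
\begin{align}
\kappa(p)=\frac{\gamma}{\sqrt{(p+c)(1-p+c)}}.
\end{align}
Since $\Psi(x,y)=m(x)+(y-x)J(x)$, we also find
\begin{align}
\Psi(x,y)-\Psi(y,x)=\frac{y-x}{1+2c}\cdot\frac{1-\kappa(x)\kappa(y)}{[1+\kappa(x)][1+\kappa(y)]}. \label{eq:global}
\end{align}

{\it Logistic tests always converge.} Let $P$ and $N$ be logistic PDFs of unit scale whose centers differ by $\delta>0$. The bathtub sets are half-lines, and they have the constant odds ratio $(1+a)(1+b)/(ab)=e^\delta$. This is the case $c=1/(e^\delta-1)$, $\gamma^2=c(1+c)$. Therefore
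\begin{align*}
\kappa(p)=\big[1+4p(1-p)\sinh^2(\delta/2)\big]^{-1/2}<1.
\end{align*}
By Eq.\ \eqref{eq:global}, Lemma \ref{lem:conv} applies with $K=I$. The iteration converges for every $M$, every data set, and every trial domain.

{\it Triangular tests fail.} Let $P=2(1-r)$ and $N=2r$ on $[0,1]$. The set $[0,t]$ has $a=t/[2(1-t)]$ and $ab=1/4$. Hence $\kappa(p)=1/[2\sqrt{p(1-p)}]$, and Theorem \ref{thm}(ii) applies at every $q\ne1/2$.

{\it The outcome can depend on the prevalence.} On $r>0$, let
\begin{align*}
P=\frac{\gamma(1+2\gamma r)}{(\gamma r^2+r+\gamma)^2},\qquad N=\frac{\gamma r(r+2\gamma)}{(\gamma r^2+r+\gamma)^2}.
\end{align*}
The ratio $P/N$ is decreasing, and the set $(0,t]$ has $a=\gamma t$ and $b=\gamma/t$. Thus $c=0$ and $Y=1/(1+2\gamma)$. For $\gamma<1/2$, the three cases $q(1-q)>\gamma^2$, $q(1-q)<\gamma^2$, and $q(1-q)=\gamma^2$ fall under parts (i), (ii), and (iii) of Theorem \ref{thm}, respectively. In particular, a test with $Y$ arbitrarily close to one can fail at low prevalence.

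{\it Gaussian tests have a critical accuracy.} Let $P$ and $N$ be normal with unit variance and means $\mu>0$ and $-\mu$, and let $q=1/2$. We first check that $[0,\infty)$ is the unique optimal bathtub set. For $D=[t,\infty)$, put
\begin{align*}
x(t)&=J_D=\Phi(t+\mu)-\Phi(t-\mu),\\
y(t)&=1-2Q^q_D=\Phi(\mu+t)-\Phi(\mu-t).
\end{align*}
Then $4\sigma^2=(1-y^2)/x^2$. By symmetry, it suffices to show that $H=x^2/x(0)^2+y^2$ is less than $1$ for $t>0$. We have $H(0)=H(\infty)=1$ and $x'=-y'\tanh\mu t$. Thus $H'$ has the sign of $y/(x\tanh\mu t)-x(0)^{-2}$, and it is enough to prove that this expression is strictly increasing. Writing $x$ and $y$ as integrals gives
\begin{align*}
\frac{y}{x\tanh\mu t}=\frac{t}{\mu\tanh\mu t}\cdot\frac{G_t}{G_\mu},\qquad G_w=\int_0^1e^{w^2(1-s^2)/2}\cosh(\mu ts)\,ds.
\end{align*}
The first factor is strictly increasing. Let $\langle\cdot\rangle_w$ denote the average over $s$ weighted by the integrand of $G_w$, and put $f(s)=\mu s\tanh(\mu ts)$. Then
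\begin{align*}
\frac{d}{dt}\ln\frac{G_t}{G_\mu}=\langle t(1-s^2)+f\rangle_t-\langle f\rangle_\mu.
\end{align*}
If $t\le\mu$, both $f$ and the ratio of the first weight to the second are nondecreasing in $s$, so $\langle f\rangle_t\ge\langle f\rangle_\mu$. If $t\ge\mu$, concavity of $\tanh$ gives $f(s)\ge s^2f(1)$, so $t(1-s^2)+f(s)\ge f(1)\ge\langle f\rangle_\mu$. In both cases the derivative is nonnegative, as required.

Now use the notation of Lemma \ref{lem:kappa}, and let $\varphi=\Phi'$. At the threshold $t$, we have $j'=(P-N)/Q^q=2\tanh\mu t$. At $t=0$ this gives $j=2\Phi(\mu)-1$, $j'=0$, and $j''=-2\mu/\varphi(\mu)$. Hence $1/\kappa=h''/(8h)=-1-j''/(4j)$, or
\begin{align}
\frac{\kappa}{1+\kappa}=\frac{2\varphi(\mu)\,[2\Phi(\mu)-1]}{\mu}.
\end{align}
The right-hand side decreases strictly from $2/\pi$ to $0$. It is less than $1$, so $h''>0$ and $q=1/2$ is regular. It equals $1/2$ at $\mu\approx0.604$, where the area under the ROC curve is $\Phi(\sqrt2\mu)\approx0.80$. Gaussian tests more accurate than this fall under Theorem \ref{thm}(i), and less accurate ones fall under Theorem \ref{thm}(ii).

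\subsection{Limitations and Open Directions}

Failure to converge is harmless to leading order. By Theorem \ref{thm}(iv), every iterate from the second onward has the same limiting distribution as $q^\star$. It matters, however, for an implementation that waits for the iterates to settle. Equation \eqref{eq:S} gives such an implementation a guaranteed stopping point. The resulting fixed point need not be unique. Fixed points are crossings of an empirical distribution function with a curve, and the number of such crossings is studied in Ref.\ \cite{NSK}. By Eq.\ \eqref{eq:loc}, all of them agree to within $O_\PP(1/M)$.

We have assumed that $P$ and $N$ are known exactly. Theorem \ref{thm} does not cover irregular prevalences, which form a null set for smooth tests. It also does not decide convergence at points where $\kappa=1$ and $\kappa'=0$, and it excludes nongeneric trial domains when $\kappa\ge1$. Because the domains depend on the data, the iterates need not be exactly unbiased.

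The counting estimator extends to more than two classes \cite{Luke}. The analogue of $T$ is then a discontinuous map in several dimensions, to which the ordering arguments of Lemmas \ref{lem:nest} and \ref{lem:conv} do not apply. We do not know whether a zero-one law holds in that setting.

\end{document}
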